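\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\eps}{\varepsilon}

\title{Pricing Private Data Against Nonlinear Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A market for private data sells noisy answers to linear queries. Its prices should be arbitrage-free: no combination of cheap answers should replace an expensive one. The theory of Li, Li, Miklau and Suciu gives this guarantee against buyers who combine answers linearly. A real buyer can compute anything, and he knows that votes and diagnoses are integers.

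We determine which noise distributions make the guarantee survive. Among purely differentially private noises there is a dichotomy. If the characteristic function of the noise has unbounded support, then at every privacy level some purchase is worth $\Omega(n)$ times more, in precision, to a nonlinear buyer than to a linear one, where $n$ is the size of the database. This includes the Laplace mechanism. If the support is bounded, then below a constant privacy level the largest such factor, over all databases of independent items of any size, equals the Fisher information of the normalized noise. This number can be made arbitrarily close to one.

We also treat buyers who choose their queries adaptively. For them we prove that linear inference is nearly optimal up to a concentrated privacy loss of order $1/\log n$, and that no noise improves this order. In both regimes, one change of noise protects every arbitrage-free price function at once.
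\end{abstract}

\section{Introduction}\label{sec:intro}

Selling information differs from selling goods, because a buyer can compute with what he has bought. If he can work out an expensive answer from cheap ones, the price list no longer says what anything costs. The problem is acute for personal data, where answers are perturbed to protect individuals and accuracy is the very thing being sold.

Li, Li, Miklau and Suciu~\cite{LLMS} built a theory of such markets. A market maker sells linear queries at any requested variance, and passes the proceeds to the data owners according to their privacy loss. Prices are arbitrage-free if no query can be obtained more cheaply as a \emph{linear} combination of others. The authors ask when a query can be answered from given ones in general, and present the linear case as a partial answer. They note that nonlinear estimators may help when the noise is not Gaussian. Roth~\cite{Roth} points to biased estimators as another gap.

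The restriction matters because personal data is usually discrete. For example, one very accurate answer to the query $(1,2,4,\ldots)$ reveals an entire Boolean database. Such a query also inflicts an enormous privacy loss, and can be priced accordingly. The real question is whether nonlinear inference pays when every individual remains well protected. We show that the answer depends on the Fourier transform of the noise. Our results make three connections.

\medskip
{\bf Arbitrage and Aliasing} A buyer can add an unrelated count to the statistic he wants. To a linear buyer this count is a large additional noise, so the query may be cheap. But a count is an integer, and it disappears when the answer is reduced modulo one. We turn this into an exactly unbiased estimator of a count, with variance $O(1)$, from a purchase on which every linear estimator has mean squared error $\Omega(n)$. It works at any fixed privacy level unless the noise is \emph{band-limited}, meaning that its characteristic function has bounded support. For the Laplace mechanism, the advantage is unbounded as soon as the privacy loss is much larger than $n^{-1/8}$.

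{\bf Noise and Answerability} Conversely, any band-limited, differentially private noise removes this advantage. Below a constant privacy level, no estimator beats least squares by more than the factor already available when a single query is bought many times. The bound is independent of the size of the database and of the number and structure of the queries. We construct noises for which the factor is arbitrarily close to one. For these, a least-squares computation decides general answerability to any desired precision.

{\bf Adaptivity and Prices} A buyer may also choose each query after seeing the previous answers. If the noise is mostly Gaussian, and each owner's concentrated privacy loss is at most $c/\log n$, we show that his uncertainty about every linear query is still nearly that of a linear buyer. The order $1/\log n$ is optimal among all noises. In both regimes it follows that, under any arbitrage-free price function, a single query at its listed price is nearly as good as any strategy of the same cost.

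\medskip
Section~\ref{sec:basic} gives the model and states the main theorem. Sections~\ref{sec:attack} and~\ref{sec:band} prove its two halves. Section~\ref{sec:adaptive} treats adaptive buyers, and Section~\ref{sec:prices} draws the consequences for prices. Limitations are discussed in Section~\ref{sec:discussion} and earlier work in Section~\ref{sec:related}. Two longer proofs are in the appendix.

\section{Basic Concepts}\label{sec:basic}

In this section we recall the market of~\cite{LLMS} and define the advantage of a nonlinear buyer. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change from line to line.

\subsection{The Market}

{\bf Data and Queries.} A database is a vector $x\in[0,1]^n$. A query is a pair $Q=(q,v)$ with $q\in\R^n$ and $v\ge0$. Its answer is $q\cdot x+\sqrt v\,\xi$, where $\xi$ is a fresh copy of a fixed \emph{noise} with mean $0$ and variance $1$. We write $\varphi(\omega)=\E e^{\mathrm i\omega\xi}$.

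\begin{definition}
The noise is \emph{private} if it has a density $w$, and there is a constant $K$ such that $w(t+u)\le Kw(t)$ for all $t$ and all $|u|\le1$. It is \emph{band-limited} if $\varphi$ has bounded support.
\end{definition}

The first condition says that one query has a finite loss in the sense of pure differential privacy~\cite{DMNS}.

{\bf Purchases and Privacy.} A \emph{purchase} is a finite nonempty multi-set $S=\{(q_t,v_t)\}_{t=1}^m$ with all $v_t>0$. Let $A$ be the matrix with rows $a_t=q_t/\sqrt{v_t}$, and let $A_i$ be its $i$th column. After rescaling, the buyer sees $y=Ax+\xi$, where $\xi$ now denotes the vector of noises. The \emph{exposure} and \emph{squared exposure} of item $i$ are
\[
\eps_i(S)=\sum_t|A_{ti}|,\qquad \rho_i(S)=\sum_tA_{ti}^2 .
\]
If $\log w$ is $\lambda$-Lipschitz, the privacy loss of item $i$ is at most $\lambda\eps_i$. For Laplace noise $\lambda=\sqrt2$. For Gaussian noise, $\rho_i/2$ is the loss in the sense of concentrated differential privacy~\cite{BS}.

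{\bf Prices.} A multi-set $S$ \emph{determines} $(q,v)$, written $S\to(q,v)$, if there are reals $c_t$ with $\sum c_tq_t=q$ and $\sum c_t^2v_t\le v$. A price function $p$ is \emph{arbitrage-free} if $S\to Q$ implies $p(Q)\le p(S)$, where $p(S)$ is the total price of the queries in $S$.

\subsection{Linear and General Buyers}

To compare estimators that may be biased, we average over the database. The items are independent, and $x_i$ has an arbitrary public distribution $\nu_i$ on $[0,1]$ with variance $\sigma_i^2>0$. Put $D=\diag(\sigma_i^2)$. For a positive diagonal matrix $D$ with entries $D_i$, write $|u|_D^2=\sum_iD_i|u_i|^2$.

\begin{definition}[Gain]
Let $\lin(q,S)$ and $\opt(q,S)$ be the least mean squared error $\E(T(y)-q\cdot x)^2$ over affine functions $T$ and over all measurable functions $T$, respectively. Let $\gain(n,\eps)$ be the supremum of $\lin(q,S)/\opt(q,S)$ over all $\nu_1,\ldots,\nu_n$, all $q\ne0$, and all purchases with $\max_i\eps_i(S)\le\eps$.
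\end{definition}

The usual least-squares formulas give
\begin{equation}\label{eq:lin}
\lin(q,S)=\min_z\big(|z|^2+|q-A^Tz|_D^2\big)=q^T(D^{-1}+A^TA)^{-1}q
=\max_{u\neq0}\frac{(q\cdot u)^2}{u^TD^{-1}u+|Au|^2}.
\end{equation}
Thus $\lin(q,S)\le v$ exactly when $S$ determines $(q,v)$ with the help of the queries $(e_i,\sigma_i^2)$, which stand for public knowledge. For $H\subseteq[n]$, we write $\lin_H$ and $\opt_H$ for the errors when the items in $H$ are revealed. By independence, they are obtained by deleting those items from the instance.

Our main result is the following. Here $J=\int (w')^2/w$ is the Fisher information of the noise.

\begin{theorem}[Dichotomy]\label{thm:main}
Suppose that the noise is private.
\begin{enumerate}
\item If it is band-limited, then $J<\infty$, and there is $\eps_0>0$ such that $\sup_n\gain(n,\eps)=J$ for all $0<\eps\le\eps_0$.
\item If it is not band-limited, then $\gain(n,\eps)=\Omega(n)$ for every $\eps>0$.
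\end{enumerate}
The second statement holds already for uniform bits, and also for noises that are not private.
\end{theorem}

\section{Nonlinear Arbitrage}\label{sec:attack}

In this section we prove the second half of Theorem~\ref{thm:main}. We begin with the idea.

\begin{example}\label{ex:poll}
A poll records yes/no votes in two districts. A buyer wants the number $X$ of yes votes in the first. He picks a group in the second district, with $X'$ yes votes, and buys $y=s(\lambda X+X')+\xi$ for a small weight $\lambda$. The fluctuations of $X'$ swamp those of $\lambda X$. However,
\[
\E\, e^{2\pi\mathrm iy/s}=\varphi(2\pi/s)\,e^{2\pi\mathrm i\lambda X}
\]
for every value of $X'$. By repeating this with disjoint groups, he learns $\lambda X$ modulo one. A voter in the first district is exposed by only $s\lambda$ each time, and a voter in the second is used only once.
\end{example}

\begin{theorem}\label{thm:attack}
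Let $n\ge2$ and $s>0$, and suppose that $\alpha=|\varphi(2\pi/s)|>0$. There are a counting query $q\in\{0,1\}^n$ and a purchase $S$ with $\max_i\eps_i(S)\le s$ such that:
\begin{enumerate}
\item some estimator has mean $q\cdot x$ and variance at most $C\alpha^{-4}$ on every $x\in\{0,1\}^n$;
\item for uniform bits, $\lin(q,S)\ge\lfloor n/2\rfloor/(8+s^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I$ be a set of $\lfloor n/2\rfloor$ items, let $q=\mathbf 1_I$, and put $X=q\cdot x$. Set $r=\lceil64/\alpha^2\rceil$ and $\lambda_k=2^{-k}/(8r)$. The purchase has $r(k+1)$ queries of weight $\lambda_k$ at each level $k=0,\ldots,k_*$, where $k_*$ is chosen below. It also has one initial query of weight $1/n$. The weights sum to at most $1$. So we can give each query of weight $\lambda$ its own group $B$ of $\lfloor\lambda|I|\rfloor$ items outside $I$, with all groups disjoint. The query itself is $(s(\lambda\mathbf 1_I+\mathbf 1_B),1)$. Every exposure is at most $s$.

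For (2), let $u$ equal $1$ on $I$, $-1$ on the groups, and $0$ elsewhere. For a query $a_t$ of weight $\lambda$,
\[
(a_t\cdot u)^2=s^2\big(\lambda|I|-\lfloor\lambda|I|\rfloor\big)^2\le s^2\lambda|I|.
\]
Hence $|Au|^2\le s^2|I|$. Also $u^TD^{-1}u\le8|I|$ and $q\cdot u=|I|$, so \eqref{eq:lin} gives the claim.

For (1), note that the initial query has an empty group. Multiplying its answer by $n/s$ gives an estimate $X_{k_*+1}$ with error $n\xi/s$. We refine it for $k=k_*,\ldots,0$. Let $Z_k$ be the average of $e^{2\pi\mathrm iy_t/s}/\varphi(2\pi/s)$ over level $k$. Then $Z_k=e^{2\pi\mathrm i\lambda_kX}Z_k'$, where $Z_k'$ has mean $1$ and depends only on the noise. Let $X_k$ be the solution of $e^{2\pi\mathrm i\lambda_kX_k}=Z_k/|Z_k|$ nearest to $X_{k+1}$. Break ties upward, and put $X_k=X_{k+1}$ if $Z_k=0$. The errors $\eta_k=X_k-X$ depend only on the noise, and $|\eta_k-\eta_{k+1}|\le1/(2\lambda_k)$.

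Call level $k$ \emph{good} if $|Z_k'-1|\le1/2$. Apply Hoeffding's inequality to the real and imaginary parts. Level $k$ is bad with probability at most $4e^{-r(k+1)\alpha^2/16}\le8^{-k}$. At a good level $|\arg Z_k'|\le\pi/6$, so some solution lies within $1/(12\lambda_k)$ of $X$. The solutions are $1/\lambda_k$ apart. Therefore, at a good level,
\[
|\eta_{k+1}|\le\frac1{6\lambda_k}\quad\Longrightarrow\quad|\eta_k|\le\frac1{12\lambda_k}=\frac1{6\lambda_{k-1}} .
\]

Suppose first that the initial error is at most $1/(6\lambda_{k_*})$ in absolute value. If all levels are good, then $|\eta_0|\le1/\lambda_0$. If the highest bad level is $k$, then
\[
|\eta_0|\le\frac1{6\lambda_k}+\sum_{j\le k}\frac1{2\lambda_j}\le\frac2{\lambda_k}.
\]
If instead the initial error exceeds $1/(6\lambda_{k_*})$, then $|\eta_0|\le7|\eta_{k_*+1}|$. The initial error has finite variance, and its law does not depend on $k_*$. So for large $k_*$ this last case contributes at most $1$ to $\E\eta_0^2$. Altogether,
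\[
\E\eta_0^2\le1+\lambda_0^{-2}\Big(1+\sum_{k\ge0}8^{-k}4^{k+1}\Big)\le C\alpha^{-4}.
\]
The law of $\eta_0$ does not depend on $x$, so $X_0-\E\eta_0$ is unbiased.
\end{proof}

If the noise is not band-limited, then for every $\eps>0$ there is an $s\le\eps$ with $\varphi(2\pi/s)\ne0$. This proves Theorem~\ref{thm:main}(2). It applies to every noise with exponentially decaying tails, because then $\varphi$ is analytic. We record two quantitative consequences.

\begin{corollary}\label{cor:rates}
Let $0<\eps,\rho\le1$.
\begin{enumerate}
\item For Laplace noise, $\gain(n,\eps)\ge cn\eps^8$.
\item For every noise, there are $q$ and $S$ with $\max_i\rho_i(S)\le\rho$ such that, for uniform bits, $\lin(q,S)/\opt(q,S)\ge cne^{-8\pi^2/\rho}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), use $\varphi(\omega)=1/(1+\omega^2/2)$. For (2), take $s=\sqrt\rho$. Replace each query $(a,1)$ by $k$ copies of $(a,k)$, and average their answers. This leaves $A^TA$ unchanged, and hence also $\rho_i$ and $\lin$. The averaged noise has characteristic function $\varphi(\omega/\sqrt k)^k$, which tends to $e^{-\omega^2/2}$. For large $k$, Theorem~\ref{thm:attack} applies to it with $\alpha\ge e^{-2\pi^2/\rho}/2$.
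\end{proof}

\begin{example}
In Example~\ref{ex:poll}, let the market maker use Laplace noise and pay each voter one dollar per unit of privacy loss. Let him also charge a premium for the contrast $u$ between the districts that appears in the proof:
\[
p(q,v)=\sqrt2\,\|q\|_1/\sqrt v+(u\cdot q)^2/v .
\]
This is a balanced pricing framework, built by the synthesis rules of~\cite{LLMS}. For $s\le1$, the purchase $S$ costs at most $2n$. It answers the query $(\mathbf 1_I,Cs^{-8})$ on every Boolean database, and that query is listed at $\Omega(n^2s^8)$.
\end{example}

\section{Band-Limited Noise}\label{sec:band}

In this section we prove the first half of Theorem~\ref{thm:main}, and then construct noises whose gain is close to one.

\subsection{Regular Noise: Definition}

We use band-limitation through the following property.

\begin{definition}
A random variable is \emph{$\tau$-regular} if it has a smooth positive density $w$ with $\int(w^{(k)})^2/w\le\tau^{2k}$ for all $k\ge1$.
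\end{definition}

\begin{proposition}\label{prop:regular}
Every private, band-limited noise is $\tau$-regular for some $\tau$.
\end{proposition}

The proof is in Appendix~\ref{app:regular}. We also need an elementary estimate on $\Lambda_i(\theta)=\log\int e^{\theta x}d\nu_i(x)$.

\begin{lemma}\label{lem:cumulant}
For real $\theta$, complex $z$ with $|z|\le1/2$, and $k\ge2$,
\[
|\Lambda_i^{(k)}(\theta+z)|\le k!\,2^k\Lambda_i''(\theta),\qquad
|\Lambda_i''(\theta+z)-\Lambda_i''(\theta)|\le48|z|\,\Lambda_i''(\theta).
\]
\end{lemma}

\begin{proof}
Tilt $\nu_i$ by $e^{\theta x}$, and let $\bar x$ be the centered variable. Its variance is $\sigma^2=\Lambda_i''(\theta)\le1/4$. For $|z|\le1$ we have $|\E e^{z\bar x}-1|\le(e-2)\sigma^2$. Hence $\log\E e^{z\bar x}$ is holomorphic there, and bounded by $\sigma^2$. Cauchy's estimate gives the first bound, and the case $k=3$ gives the second.
\end{proof}

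\subsection{General Answerability}

The classical way to bound all estimators at once is to shift the data infinitesimally and integrate by parts. A bit cannot be shifted. But when the noise is regular and the exposures are small, an exact substitute for integration by parts is available.

\begin{theorem}\label{thm:regular}
If the noise is $\tau$-regular and $\tau\eps\le1/200$, then for every $n$,
\[
\gain(n,\eps)\le\max\{J,\ 1+(400\tau\eps)^2\}.
\]
\end{theorem}

\begin{proof}
Put $\eta=\tau\eps$ and $\bar x_i=x_i-\E x_i$. Consider
\[
h_i(\theta)=\frac{\sigma_i^2\,\theta}{\Lambda_i'(\theta)-\Lambda_i'(0)}=\sum_{k\ge0}c_{ik}\theta^k .
\]
By Lemma~\ref{lem:cumulant}, $h_i$ is holomorphic and bounded by $2$ for $|\theta|\le1/100$. Thus $c_{i0}=1$ and $|c_{ik}|\le2\cdot100^k$. By definition, $h_i(\theta)\,\E[\bar x_ie^{\theta x_i}]=\sigma_i^2\theta\,\E e^{\theta x_i}$. It follows that
\begin{equation}\label{eq:stein}
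\E\Big[\bar x_i\sum_{k\ge0}c_{ik}f^{(k)}(x_i)\Big]=\sigma_i^2\,\E f'(x_i)
\end{equation}
for every smooth $f$ with $\sup|f^{(k)}|=O(\eta^k)$. Indeed, expand $f$ at $0$. All the series converge absolutely, and the coefficient of $f^{(j)}(0)$ on each side is the coefficient of $\theta^j$ in the previous identity.

Let $\mathcal L(x,y)=\prod_tw(y_t-a_t\cdot x)$ be the likelihood, and write $\partial_i=\partial/\partial x_i$. By Cauchy--Schwarz, $\int|w^{(k)}|\le\tau^k$, and so $\sup|w^{(k)}|\le\tau^{k+1}$. Leibniz's rule gives $|\partial_i^k\mathcal L|\le\tau^m\eta^k$. Hence \eqref{eq:stein} applies to $\mathcal L$ as a function of $x_i$.

The ratio $G_{ik}=\partial_i^k\mathcal L/\mathcal L$ is a function of the noise vector alone:
\[
G_{ik}=\sum_{k_1+\cdots+k_m=k}\binom{k}{k_1,\ldots,k_m}\prod_t(-A_{ti})^{k_t}\frac{w^{(k_t)}(\xi_t)}{w(\xi_t)} .
\]
The $\xi_t$ are independent, so the triangle inequality gives $\|G_{ik}\|_{L^2}\le(\tau\eps_i)^k\le\eta^k$. For $k\ge1$ we have $\int w^{(k)}=0$, and so $\E G_{ik}=0$. Therefore $F_i=\sum_kc_{ik}G_{ik}$ satisfies $\E F_i=1$ and $\E F_i^2\le1+(400\eta)^2$. Define
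\[
\psi_i=\frac{\bar x_iF_i}{\sigma_i^2}-G_{i1}.
\]
Identity \eqref{eq:stein} says that $\int\psi_i\mathcal L\,d\nu_i(x_i)=0$. Hence $\E[\psi_i\mid y]=0$.

The $\bar x_i$ are centered, independent of each other, and independent of the noise. So $\E[x_j\psi_i]$ is $1$ if $j=i$ and $0$ otherwise. For the same reason, the variables $\bar x_iF_i$ are orthogonal to each other and to all the $G_{j1}$. Since $\sum_iu_iG_{i1}=-\sum_t(a_t\cdot u)w'(\xi_t)/w(\xi_t)$, we get
\[
\E(u\cdot\psi)^2\le\big(1+(400\eta)^2\big)\,u^TD^{-1}u+J|Au|^2
\]
for every $u$. For every square-integrable estimator $T$,
\[
(q\cdot u)^2=\big(\E[(q\cdot x-T(y))\,u\cdot\psi]\big)^2\le\E(q\cdot x-T(y))^2\cdot\E(u\cdot\psi)^2 .
\]
The theorem follows by maximizing over $u$ in \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
A noise of variance one has $J\ge1$, with equality only for the Gaussian, which is not band-limited. So $J>1$. Proposition~\ref{prop:regular} and Theorem~\ref{thm:regular} give $J<\infty$, and $\gain(n,\eps)\le J$ for all small $\eps$.

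For the reverse inequality, take uniform bits and buy $k$ copies of $((\eps/k)\mathbf 1,1)$. Then $\lin(\mathbf 1,S)=(4/n+\eps^2/k)^{-1}$. When the variance and $J$ are finite, Pitman's equivariant estimator of a location from $k$ samples has mean squared error $(1+o(1))/(Jk)$~\cite{PS}. So $\opt(\mathbf 1,S)\le(1+o(1))k/(J\eps^2)$, uniformly in $n$. Let $n\to\infty$, and then $k\to\infty$.
\end{proof}

\subsection{Regular Noise: Synthesis}

Write $\sinc t=(\sin t)/t$. Add two independent variables whose densities are proportional to $\sinc^4t$ and $(1+t^2)^{-2}$. Scale the sum to variance one, and call it $\beta$. The first summand makes $\beta$ band-limited. The second makes its log-density Lipschitz. So $\beta$ is $\tau_0$-regular for an absolute constant $\tau_0$.

\begin{definition}\label{def:noise}
For $0<\delta<1/2$, let $\xi^\delta=\sqrt{1-\delta}\,\gamma+\sqrt\delta\,\beta$, where $\gamma$ is a standard Gaussian independent of $\beta$.
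\end{definition}

\begin{corollary}\label{cor:noise}
Under the noise $\xi^\delta$, the privacy loss of item $i$ is at most $C\eps_i/\sqrt\delta$, and $\gain(n,c\delta)\le1/(1-\delta)$ for all $n$.
\end{corollary}

\begin{proof}
Adding an independent variable preserves a Lipschitz bound on $\log w$. It also does not increase $\int(w^{(k)})^2/w$, since the new ratio $w^{(k)}/w$ is a conditional expectation of the old one. So $\xi^\delta$ is $(\tau_0/\sqrt\delta)$-regular, and its Gaussian part gives $J\le1/(1-\delta)$. Apply Theorem~\ref{thm:regular} with $\eps=\delta/(400\tau_0)$.
\end{proof}

\section{Adaptive Buyers}\label{sec:adaptive}

An \emph{adaptive buyer} chooses each query, and when to stop, from his earlier answers and private coins. He stops almost surely. Now $A$ depends on the data, and the orthogonality used in Theorem~\ref{thm:regular} is lost. We replace it by a statement about each individual transcript. Throughout this section the noise is Gaussian, and
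\[
N=\max\{n,\sigma_1^{-2},\ldots,\sigma_n^{-2}\},\qquad 0<\delta<1/2,\qquad 0<\rho\le\frac{c\,\delta^2}{\log(N/\delta)} .
\]

\begin{proposition}\label{prop:point}
Let $S$ be a purchase with $\max_i\rho_i(S)\le\rho$. Let $y$ be any answer vector with $|\E[A_i\cdot\xi\mid y]|\le\delta$ for all $i$. Then for all $q$,
\[
|\Var(q\cdot x\mid y)-\lin(q,S)|\le C\delta\,\lin(q,S).
\]
\end{proposition}

Nothing is assumed about the rank or the operator norm of $A$. The proof is in Appendix~\ref{app:point}.

\begin{theorem}\label{thm:adaptive}
Let $S$ be the purchase made by an adaptive buyer, and let $H=\{i:\rho_i(S)>\rho\}$. Let $\mathcal F$ be generated by his coins, his answers, and the items in $H$. With probability at least $1-\delta$, simultaneously for all $q$,
\[
(1-\delta)\,\lin_H(q,S)\le\Var(q\cdot x\mid\mathcal F)\le(1+\delta)\,\lin_H(q,S).
\]
\end{theorem}

\begin{proof}
The buyer's choices depend only on what he has seen, so they cancel from Bayes' formula. Given $\mathcal F$, the items outside $H$ have the same law as if $S$ had been fixed in advance. So it suffices to check the hypothesis of Proposition~\ref{prop:point} for those items.

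Let $Y_i=\sum_tA_{ti}\xi_t$, with the sum restricted to the $t$ for which $\sum_{t'\le t}A_{t'i}^2\le\rho$. For $i\notin H$ this equals $A_i\cdot\xi$. The coefficients are predictable, and their squares sum to at most $\rho$. Hence $\E e^{\lambda Y_i}\le e^{\lambda^2\rho/2}$ for all real $\lambda$. By Jensen's inequality the same bound holds for $\E[Y_i\mid\mathcal F]$. Therefore
\[
\Pr\big(\max_i|\E[Y_i\mid\mathcal F]|>\delta\big)\le2ne^{-\delta^2/(2\rho)}\le\delta .
\]
This proves the theorem with $1\pm C\delta$ in place of $1\pm\delta$. Replacing $\delta$ by $\delta/C$ only changes $c$.
\end{proof}

For uniform bits and fixed $\delta$, the theorem allows $\rho=c/\log n$. By Corollary~\ref{cor:rates}(2), at $\rho=16\pi^2/\ln n$ even a nonadaptive buyer gains a factor $\Omega(\sqrt n)$, whatever the noise. So $1/\log n$ is the exact order of squared exposure that a market can tolerate.

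\section{Pricing Frameworks for General Buyers}\label{sec:prices}

We now return to prices. Fix the noise $\xi^\delta$. For a nonadaptive buyer, define the \emph{load} of a purchase on item $i$ to be $\eps_i/(c\delta)$. For an adaptive buyer, define it to be $\rho_i\log(N/\delta)/(c\delta^2)$. In both cases, loads add up over queries.

A market maker could cap all loads at one. But one aim of~\cite{LLMS} is to replace such privacy budgets by payments. He can do so here by paying an owner the full value $d_i$ of her item once its load reaches one. That is, he uses the micro-payments
\[
\mu_i(Q)=d_i\min\{1,\text{load of $Q$ on item $i$}\}.
\]
These are fair and arbitrage-free, by the cut-off rule of~\cite{LLMS}.

\begin{theorem}\label{thm:prices}
Let $p$ be any arbitrage-free price function. Suppose that a buyer always spends at most $B$, and estimates $q\cdot x$ with mean squared error $v$. Then there is a single query $Q$ whose answer, plus a constant, estimates $q\cdot x$ with mean squared error at most $v/(1-\delta)^3$. Moreover:
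\begin{enumerate}
\item if his loads never exceed one, then $p(Q)\le B$;
\item with no bound on the loads, if $p\ge\sum_i\mu_i$ and $p(e_i,0)\le\kappa d_i$ for all $i$, then $p(Q)\le(1+\kappa)B$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a purchase $S$, let $H$ be the set of items with load above one. We first find an $S$ with $p(S)\le B$ and $\lin_H(q,S)\le v/(1-\delta)^3$.

For a nonadaptive buyer, fix his coins so that his error is at most $v$. Corollary~\ref{cor:noise} gives $v\ge\opt_H(q,S)\ge(1-\delta)\lin_H(q,S)$.

For an adaptive buyer, reveal the $\beta$ part of each noise. He then faces Gaussian noise with all variances multiplied by $1-\delta$. This at most doubles each $\rho_i$, and multiplies $\lin_H$ by at least $1-\delta$. By Theorem~\ref{thm:adaptive}, his conditional error is at least $(1-\delta)^2\lin_H(q,S)$ on an event of probability at least $1-\delta$. Some outcome in that event gives the required $S$.

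Let $z$ attain the minimum in \eqref{eq:lin} for $\lin_H(q,S)$. Let $q'$ agree with $q$ on $H$ and with $A^Tz$ elsewhere, and put $Q=(q',|z|^2)$. The answer to $Q$, plus the constant $\E[(q-q')\cdot x]$, has error $\lin_H(q,S)$. Also $S\cup\{(e_i,0):i\in H\}\to Q$, so
\[
p(Q)\le B+\sum_{i\in H}p(e_i,0).
\]
In case (1), $H$ is empty. In case (2), each $i\in H$ has been paid at least $d_i$, so $\sum_{i\in H}d_i\le p(S)\le B$.
\end{proof}

In case (2) the market maker needs no record of past purchases.

\section{Discussion}\label{sec:discussion}

In this section we describe the limits of these results.

\subsection{The Buyer's Knowledge}

Our positive results measure error on average over independent items. They bind a buyer who is accurate on every database as well, but the single query that matches him is accurate on average. Some restriction on prior knowledge is unavoidable. Suppose that the database is equally likely to be all zeros or all ones. Then thresholding one noisy count beats every linear estimator by a factor that grows with $n$, under any noise. As in~\cite{LLMS}, we compare a purchase with one target query, and not with a bundle.

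\subsection{The Size of the Thresholds}

We have not optimized constants, and our thresholds are asymptotic statements. In particular, the factor $e^{-8\pi^2/\rho}$ makes our attack on Gaussian noise impractical at small $\rho$. For Laplace noise the corresponding factor is only polynomial in the privacy loss, and we do not know whether the exponent $8$ is optimal.

\section{Related Work}\label{sec:related}

The model, linear determinacy, and the synthesis of prices are due to Li, Li, Miklau and Suciu~\cite{LLMS}. Lin and Kifer~\cite{LK} and Deep and Koutris~\cite{DK} design arbitrage-free prices for general queries. Chen, Koutris and Kumar~\cite{CKK} price Gaussian perturbations of a single model. Wu et al.~\cite{Wu} unify these conditions through the Blackwell order and study revenue maximization. These works ask which prices satisfy a given notion of arbitrage. We ask which noise makes the linear notion sufficient for all prices.

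Dinur and Nissim~\cite{DN} use rounding to reconstruct a database from accurate answers. Our attack reconstructs no individual, and is consistent with differential privacy. Its decoding step is multi-scale phase estimation, as in Kitaev~\cite{Kitaev}, with the increasing number of repetitions used by Higgins et al.~\cite{Higgins}. That band-limited distributions hide lattice effects is the idea of Widrow's quantization theorem~\cite{WK}. The scale $1/\log n$ for Gaussians is familiar from the smoothing parameter of a lattice~\cite{MR}.

Least squares is the standard way to combine private answers~\cite{Matrix}. Donoho~\cite{Donoho} showed that affine estimators of a linear functional are nearly minimax under Gaussian noise on a \emph{convex} domain. Theorem~\ref{thm:attack} shows that this fails on the Boolean cube at every privacy level. The last step of Theorem~\ref{thm:regular} is that of the van Trees inequality~\cite{GL}, which needs a smooth prior. The use of higher derivatives of the likelihood goes back to Bhattacharyya~\cite{Bhatt}.

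Two recent results are close to Proposition~\ref{prop:point}. Lee, Deb and Mukherjee~\cite{LDM} prove limit theorems for regression posteriors with product priors, under a mean-field condition and a bound on the operator norm of $A$. Mikulincer and Sohn~\cite{MSohn} approximate the covariance of Ising models with a negative interaction of rank one, which corresponds to a single query. Our proof uses the effective action of quantum field theory~\cite{Jackiw,Etingof}, a relative of the expansions in~\cite{Plefka,OPW}. We bound its graphs by the operator method of Mingo and Speicher~\cite{MSp}.

\section{Conclusions}\label{sec:conclusions}

We have characterized the private noises for which linear answerability controls general answerability on independent data, uniformly in the size of the database. They are exactly the band-limited ones. The Laplace mechanism is not among them, and it admits unbounded arbitrage even in balanced pricing frameworks. A Gaussian with a small band-limited component makes every arbitrage-free price function nearly safe against arbitrary estimators.

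One question remains open. Against adaptive buyers our guarantee needs squared exposure $O(1/\log n)$. We do not know whether band-limited noise also protects against them at constant exposure $\eps_i$.

\appendix

\section{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

Since $\varphi$ has bounded support, we may take $w$ smooth and bounded. Privacy gives $w>0$ and $w(t-u)\le K^{1+|u|}w(t)$. Choose $b$ so large that $\varphi$ is supported in $[-b,b]$ and $K^{6/b}\le3^{1/10}$. For an integer $r\ge1$, put
\[
g_r(u)=\frac{2b}{\pi}\,\sinc(2bu)\,\sinc(bu/r)^r .
\]
Its Fourier transform is the indicator of $[-2b,2b]$ convolved with a probability measure on $[-b,b]$. This equals $1$ on $(-b,b)$, so $w=w*g_r$.

From $\sinc u=\frac12\int_{-1}^1e^{\mathrm i\omega u}d\omega$ and integration by parts, $|\sinc^{(k)}u|\le\min(1,2/|u|)$ for all $k\ge0$. By Leibniz's rule,
\[
|g_r^{(k)}(u)|\le b\,(3b)^k\min\Big(1,\frac{2r}{b|u|}\Big)^r .
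\]
Split the integral $w*g_r^{(k)}$ at $|u|=R=6r/b$. With $C_w$ denoting constants that depend only on $w$,
\[
|w^{(k)}(t)|\le b\,(3b)^k\big(2RK^{1+R}w(t)+3^{-r}\big)\le C_w(3b)^k\big(3^{r/9}w(t)+3^{-r}\big).
\]
Taking $r=\max(1,\lceil0.9\log_3(1/w(t))\rceil)$ gives $|w^{(k)}|\le C_w(3b)^kw^{0.9}$. Hence
\[
\int(w^{(k)})^2/w\le C_w(3b)^{2k}\int w^{4/5}.
\]
By H\"older's inequality, the last integral is at most $\big(\int(1+t^2)w\big)^{4/5}\big(\int(1+t^2)^{-4}\big)^{1/5}<\infty$. \qed

\section{Proof of Proposition~\ref{prop:point}}\label{app:point}

The posterior covariance is the Hessian in $h$, at $h=0$, of $\log Z(y,h)$, where
\[
Z(y,h)=\int\exp\big(h\cdot x-\tfrac12|y-Ax|^2\big)\,d\nu_1\cdots d\nu_n .
\]
We construct a function $W$ whose Hessian is easy to read. We then prove that $W$ is uniformly close to $\log Z$, by adding one item at a time. Throughout, $|A_i|^2\le\rho$, and $\rho$ is below a small absolute constant. Dot products of complex vectors are bilinear.

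\subsection{The Expansion}

For $l\ge2$, let $\mathcal G_l$ be the set of connected bridgeless multigraphs $G=(V,E)$, up to isomorphism, with all degrees $d_v\ge3$ and with \emph{rank} $|E|-|V|+1=l$. Loops are allowed, and automorphisms act on half-edges. We use the standard form of Laplace's method in terms of the effective action; see~\cite[Chapters 2 and 3, especially \S\S3.13--3.14]{Etingof} and~\cite{Jackiw}.

\begin{fact}\label{fact:laplace}
Let $\Psi$ be smooth and strongly convex on $\R^m$. Define $F_G(\zeta)$ by placing the tensor $\nabla^{d_v}\Psi(\zeta)$ at each vertex $v$, and contracting along each edge with $-(\nabla^2\Psi(\zeta))^{-1}$. Put $\Psi_1=-\frac12\log\det\nabla^2\Psi$, and $\Psi_l=\sum_{G\in\mathcal G_l}F_G/|\Aut G|$ for $l\ge2$. For fixed $L$, as $\hbar\to0$ through negative values,
\[
\log\Big[(2\pi|\hbar|)^{-m/2}\int e^{\Psi/\hbar}d\zeta\Big]=\frac1\hbar\operatorname{crit}\Big(\Psi+\sum_{l=1}^L\hbar^l\Psi_l\Big)+O(|\hbar|^L).
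\]
Here $\operatorname{crit}$ is the value at the critical point near the minimum of $\Psi$. The error is uniform over compact smooth families of uniformly strongly convex $\Psi$.
\end{fact}

We will use only the order of this error. Its constant may depend on all the data.

We take $\Psi(\zeta)=\frac12\zeta\cdot\zeta-y\cdot\zeta+\sum_i\Lambda_i(A_i\cdot\zeta)$. Put
\[
D(\theta)=\diag(\Lambda_i''(\theta_i)),\qquad M(\theta)=I+AD(\theta)A^T,\qquad P(\theta)=A^TM(\theta)^{-1}A.
\]
Then $\Psi_l(\zeta)=\Phi_l(A^T\zeta)$, where $\Phi_1=-\frac12\log\det M$ and, for $l\ge2$,
\[
\Phi_l(\theta)=\sum_{G\in\mathcal G_l}\frac{(-1)^{|E|}}{|\Aut G|}\sum_{i:V\to[n]}\ \prod_{v\in V}\Lambda_{i_v}^{(d_v)}(\theta_{i_v})\prod_{vv'\in E}P_{i_vi_{v'}}(\theta).
\]
A graph in $\mathcal G_l$ has $k\le2l$ vertices and $e=k+l-1\le3l$ edges. There are at most $4^e$ degree sequences, and $(2e-1)!!\le2^ee!$ pairings of the half-edges. By the orbit-stabilizer formula,
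\begin{equation}\label{eq:count}
\sum_{G\in\mathcal G_l}\frac{\prod_vd_v!}{|\Aut G|}\le\sum_{k\le2l}8^{3l}\,\frac{(k+l-1)!}{k!}\le(Cl)^l .
\end{equation}

\subsection{Bounds on the Graphs}

The next lemma is the reason for using bridgeless graphs: its bounds involve neither $m$ nor $n$.

\begin{lemma}\label{lem:graph}
Let $b_i\in\R^m$ and $D_i>0$ satisfy $|b_i|^2\le\rho$ and $\sum_iD_ib_ib_i^T\preceq I$. Let $P_{ij}=b_i^TUb_j$, where $U$ is complex symmetric with $\|U\|\le2$. Let $G$ be a connected bridgeless multigraph of rank $l\ge0$, with complex weights $|c^v_i|\le D_i$ at its vertices.
\begin{enumerate}
\item For any vertex $r$ and index $j$,
\[
\Big|\sum_{i:\,i_r=j}\ \prod_{v\ne r}c^v_{i_v}\prod_{vv'\in E}P_{i_vi_{v'}}\Big|\le2^{|E|}\rho^l.
\]
\item For any vertices $r,r'$ and any $u,u'\in\mathbb C^n$,
\[
\Big|\sum_iu_{i_r}u'_{i_{r'}}\prod_vc^v_{i_v}\prod_{vv'\in E}P_{i_vi_{v'}}\Big|\le2^{|E|}\rho^l\,|u|_D|u'|_D.
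\]
\end{enumerate}
\end{lemma}

\begin{proof}
When $r=r'$, (2) follows from (1) by Cauchy--Schwarz. We use induction on $|E|$; the case $E=\emptyset$ is trivial. Call $r$, and in (2) also $r'$, marked.

A loop contributes a factor $|P_{ii}|\le2\rho$, which can be absorbed at its vertex. Next, suppose that $G$ has several blocks, and that some leaf block has no marked vertex other than its cut vertex. Sum over its other vertices using (1), and absorb the result at the cut vertex. Ranks and edge counts add, so in both cases the induction hypothesis applies.

In the remaining cases $G$ is loopless. For (1) it is a single block, and we let $r'$ be a neighbor of $r$. For (2) it becomes a single block after adding an edge $rr'$. By the $st$-numbering theorem~\cite{LEC}, the vertices can be ordered from $r$ to $r'$ so that every other vertex has both an earlier and a later neighbor. Orient the edges by this order.

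Let $B_k$ be the matrix with columns $\sqrt{D_i}\,b_i^{\otimes k}$. For $k\ge1$,
\[
B_kB_k^T=\sum_iD_i(b_ib_i^T)^{\otimes k}\preceq\Big(\sum_iD_ib_ib_i^T\Big)\otimes(\rho I)^{\otimes(k-1)}\preceq\rho^{k-1}I .
\]
A vertex with $k\ge1$ incoming and $k'\ge1$ outgoing edges acts as the operator $B_{k'}\diag(c_i^v/D_i)B_k^T$. Its norm is at most $\rho^{(d_v-2)/2}$. Each edge acts as $U$.

In (2), the vertices $r$ and $r'$ are vectors of norm at most $\rho^{(d_r-1)/2}|u|_D$ and $\rho^{(d_{r'}-1)/2}|u'|_D$. The sum is obtained by applying the operators to the first vector, in order and tensored with identities, and pairing the result with the second.

In (1), reverse one edge $rr'$. Then $r'$ has both an incoming and an outgoing edge. The initial vector is $b_j^{\otimes(d_r-1)}$, and the final vector is $b_j$.

In both cases the total exponent of $\rho$ is $1+\sum_v(d_v-2)/2=l$.
\end{proof}

Fix $L=\lfloor c_1/\rho\rfloor\ge1$, for a small absolute constant $c_1$. Let $\Phi_l(\theta;t)$ be $\Phi_l$ with $\Lambda_n$ replaced by $t\Lambda_n$, so that $t=0$ deletes item $n$. Put
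\[
R(\theta;\hbar,t)=\sum_{l=1}^L\hbar^l\Phi_l(\theta;t).
\]

\begin{lemma}\label{lem:remainder}
Let $\theta^*\in\R^n$ and $D^*=D(\theta^*)$. On the complex domain $\|\theta-\theta^*\|_\infty\le1/200$, $|\hbar|\le2$, $|t|\le2$, the function $R$ is holomorphic, and
\[
|\nabla_\theta^2R[u,u']|\le C\rho\,|u|_{D^*}|u'|_{D^*},\qquad|\partial_tR|\le C\rho .
\]
\end{lemma}

\begin{proof}
Put $M=M(\theta^*)$ and $b_i=M^{-1/2}A_i$. These vectors satisfy the hypothesis of Lemma~\ref{lem:graph} with weights $D^*$. By Lemma~\ref{lem:cumulant},
\[
\|M^{-1/2}M(\theta;t)M^{-1/2}-I\|\le48/200+C\rho\le1/2.
\]
So $P$ has the form required there.

A derivative in direction $u$ acts on a graph in one of two ways. It may raise the order of the derivative at a vertex, and multiply its weight by $u_i$. Or it may subdivide an edge, since
\[
\partial_uP_{ij}=-\sum_kP_{ik}\Lambda_k'''(\theta_k)u_kP_{kj},
\]
with an extra factor $t$ when $k=n$. The first derivative of $\Phi_1$ is a single vertex with a loop. Subdivision preserves the rank and creates no bridge.

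So two derivatives turn each graph into $O(l^2)$ sums of the kind in Lemma~\ref{lem:graph}(2). The derivative $\partial_t$ is similar. It fixes the index of one old or new vertex to be $n$, which is the case $r=r'$ and $u=u'=e_n$.

By Lemma~\ref{lem:cumulant}, a vertex carrying a derivative of order $k$ has weights at most $2\cdot k!\,2^kD_i^*$. The product of these numerical factors is at most $C^l\prod_vd_v!$. By \eqref{eq:count}, the terms of rank $l$ contribute at most $(Cl\rho)^l$ to either bound. For small $c_1$, $\sum_{l\le L}(Cl\rho)^l\le C\rho$.
\end{proof}

\subsection{Adding One Item}

Put $\Phi(\theta)=\sum_i\Lambda_i(\theta_i)+R(\theta;1,1)$. By Lemma~\ref{lem:remainder}, for every real $\theta$,
\begin{equation}\label{eq:hess}
(1-C\rho)D(\theta)\preceq\nabla^2\Phi(\theta)\preceq(1+C\rho)D(\theta).
\end{equation}
Define
\[
W(y,h)=\min_{\zeta\in\R^m}\Big(\tfrac12|\zeta|^2-y\cdot\zeta+\Phi(A^T\zeta+h)\Big).
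\]

\begin{lemma}\label{lem:approx}
For all $y$ and $h$, $|\log Z(y,h)-W(y,h)|\le n2^{-L}$.
\end{lemma}

\begin{proof}
Absorb $e^{h_ix_i}$ into $\nu_i$ and normalize, so that $h=0$. Write $Z_k$ and $W_k$ for the functions built from the first $k$ items, with the same $L$. We have $W_0=\log Z_0=-|y|^2/2$ and $Z_n(y)=\int Z_{n-1}(y-xA_n)\,d\nu_n(x)$. By induction, it suffices to show that for all $y$,
\begin{equation}\label{eq:step}
\Big|W_n(y)-\log\int e^{W_{n-1}(y-xA_n)}d\nu_n(x)\Big|\le2^{-L}.
\end{equation}
We extend both terms to bounded holomorphic functions of $\hbar$ that agree to order $L$ at $0$. Let
\[
\Gamma(\zeta;\hbar,t)=\tfrac12\zeta\cdot\zeta+\sum_{i<n}\Lambda_i(A_i\cdot\zeta)+t\Lambda_n(A_n\cdot\zeta)+R(A^T\zeta;\hbar,t).
\]
For $\hbar,t\in[-1,1]$ this is strongly convex on $\R^m$, by Lemma~\ref{lem:remainder}. Let $\zeta^*$ be the minimizer that defines $W_{n-1}(y)$. Put $\theta^*=A^T\zeta^*$, and let $M$ and $b_i$ be as in the previous proof. Define
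\[
y_\hbar=\nabla\Gamma(\zeta^*;\hbar,0),\qquad V_\hbar=\Gamma(\zeta^*;\hbar,0)-y_\hbar\cdot\zeta^*.
\]
Then $y_1=y$. Letting $y$ vary with $\hbar$ in this way keeps $\zeta^*$ critical for every $\hbar$.

Write $\zeta=\zeta^*+M^{-1/2}z$, with $z\in\mathbb C^m$ and $|z|\le1$. Then $|A_i\cdot\zeta-\theta_i^*|\le\sqrt\rho$ and $|A^T(\zeta-\zeta^*)|_{D^*}\le|z|$. For $|\hbar|<2$, put
\[
g(z)=\Gamma(\zeta;\hbar,0)-y_\hbar\cdot\zeta-V_\hbar.
\]
We have $g(0)=0$ and $\nabla g(0)=0$. Lemmas~\ref{lem:cumulant} and~\ref{lem:remainder} give $\|\nabla^2g-I\|\le C\sqrt\rho$. Moreover,
\begin{align}
\Gamma(\zeta;\hbar,\hbar)-y_\hbar\cdot\zeta&=V_\hbar+\hbar\Lambda_n(\theta_n^*)+g(z)+\hbar f(z),\label{eq:one}\\
\Gamma(\zeta;\hbar,0)-(y_\hbar-\hbar xA_n)\cdot\zeta&=V_\hbar+\hbar x\theta_n^*+g(z)+\hbar f_x(z),\label{eq:two}
\end{align}
where $f_x(z)=x\,b_n\cdot z$ for $x\in[0,1]$, and
\[
f(z)=\Lambda_n(\theta_n^*+b_n\cdot z)-\Lambda_n(\theta_n^*)+\int_0^1(\partial_tR)(A^T\zeta;\hbar,s\hbar)\,ds .
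\]
Both $f$ and $f_x$ are holomorphic in $(z,\hbar)$ and bounded by $C\sqrt\rho$. By Cauchy's estimates, so are their gradients and Hessians in $z$ for $|z|\le1/2$.

Hence $z\mapsto z-\nabla(g+\hbar f)(z)$ is a contraction of the ball $|z|\le1/2$. Its fixed point is holomorphic in $\hbar$, and has norm at most $C|\hbar|\sqrt\rho$. The value of $g+\hbar f$ there is $\hbar\,\chi(\hbar)$, where $\chi$ is holomorphic on $|\hbar|<2$ and $|\chi|\le C\sqrt\rho$. Define $\chi_x$ from $f_x$ in the same way. For $\hbar\in[-1,1]$ the fixed points are real, so they are the global minimizers of \eqref{eq:one} and \eqref{eq:two}. In particular,
\begin{equation}\label{eq:values}
W_n(y)=V_1+\Lambda_n(\theta_n^*)+\chi(1),\qquad W_{n-1}(y-xA_n)=V_1+x\theta_n^*+\chi_x(1).
\end{equation}

Let $d\nu^*=e^{x\theta_n^*-\Lambda_n(\theta_n^*)}d\nu_n$, which is a probability measure, and put
\[
\Delta(\hbar)=e^{\chi(\hbar)}-\int e^{\chi_x(\hbar)}d\nu^*(x).
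\]
This function is holomorphic on $|\hbar|<2$ and bounded by $C\sqrt\rho$. For small negative $\hbar$, the definition of $\Lambda_n$ gives the exact identity
\[
\int_{\R^m}e^{(\Gamma(\zeta;0,\hbar)-y_\hbar\cdot\zeta)/\hbar}\,d\zeta
=\int\!\!\int_{\R^m}e^{(\Gamma(\zeta;0,0)-(y_\hbar-\hbar xA_n)\cdot\zeta)/\hbar}\,d\zeta\,d\nu_n(x).
\]
Apply Fact~\ref{fact:laplace} to each integral over $\R^m$, treating $t$ and the linear term as parameters. The critical values are those of \eqref{eq:one} and \eqref{eq:two}. After cancelling the common factor $e^{V_\hbar/\hbar}$, we obtain $\Delta(\hbar)=O(|\hbar|^L)$.

So $\Delta$ has a zero of order at least $L$ at the origin. Schwarz's lemma gives $|\Delta(1)|\le C\sqrt\rho\,2^{-L}$. Together with \eqref{eq:values}, this proves \eqref{eq:step}.
\end{proof}

\subsection{The Covariance}

Put $\bar N=N/\delta$. If $c$ is small, Lemma~\ref{lem:approx} gives $|\log Z-W|\le\bar N^{-12}$. Let $\zeta(h)$ be the minimizer that defines $W(y,h)$, and put $\theta(h)=A^T\zeta(h)+h$.

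We first show that $\theta(0)$ is small. Consider $d(\lambda)=(\log Z-W)(y+\lambda A_i,0)$. Since $\nabla_y\log Z=-\E[\xi\mid y]$ and $\nabla_yW=-\zeta$,
\[
d'(0)=\theta_i(0)-\E[A_i\cdot\xi\mid y].
\]
The second derivative of $\log Z$ in direction $A_i$ is $\Var(A_i\cdot Ax\mid y)-|A_i|^2$, and $\|\nabla_y^2W\|\le1$. So $|d''|\le2n^2$. A difference quotient with step $\bar N^{-7}$ gives $|d'(0)|\le C\bar N^{-5}$. By the hypothesis on $y$, $\|\theta(0)\|_\infty\le C\delta$.

Now let $|q|=1$. Differentiating the minimum twice gives
\[
\nabla_h^2W[q,q]=\min_z\Big(|z|^2+\nabla^2\Phi(\theta(h))[q-A^Tz,\,q-A^Tz]\Big).
\]
The minimizing $z$ is minus the derivative of $\zeta(h)$ in direction $q$. Comparison with $z=0$ shows that it has norm at most $1$. Hence $\|\theta(\lambda q)\|_\infty\le C\delta$ for $|\lambda|\le\bar N^{-4}$.

On the real line $|\Lambda_i'''|\le\Lambda_i''$. So $D(\theta(\lambda q))$ is within a factor $e^{C\delta}$ of $D$. By \eqref{eq:hess} and \eqref{eq:lin}, for these $\lambda$,
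\[
\Big|\frac{d^2}{d\lambda^2}W(y,\lambda q)-\lin(q,S)\Big|\le C\delta\,\lin(q,S).
\]
The third derivative of $\lambda\mapsto\log Z(y,\lambda q)$ is a third central moment of $q\cdot x$, so it is at most $n^{3/2}$ in absolute value. Comparing the second differences of $\log Z$ and $W$ with step $\bar N^{-4}$ gives
\[
|\Var(q\cdot x\mid y)-\lin(q,S)|\le C\delta\,\lin(q,S)+n^{3/2}\bar N^{-4}+4\bar N^{-4}.
\]
Finally, $\lin(q,S)\ge1/\|D^{-1}+A^TA\|\ge1/(2N)$. So the last two terms are also at most $C\delta\,\lin(q,S)$. \qed

\end{document}
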